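\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Singularity of optimisers without duality]{Nonnegative linear inverse problems: singularity of optimisers without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the fitting of a nonnegative measure $\mu$ to finitely many linear measurements $y$ by minimising a separable divergence $D(y,A\mu)$. Pouchol and Verdier proved, under assumptions on $A$ and $D$, that every optimiser has a singular part as soon as the data cannot be fitted exactly. Their proof goes through Fenchel--Rockafellar duality in the space of measures. We give an elementary proof of the full theorem, based on one orthogonal projection. Reweighting $\mu$ by the least-squares residual of one detector function against the others changes that detector's measurement and no other. If an optimiser misfits this measurement, the residual must therefore vanish on its support.
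\end{abstract}

\maketitle

\section{Introduction}

In emission tomography and in deconvolution, one recovers a nonnegative image from noisy linear measurements $y\in\R^m$. When no grid is imposed, the image is a measure $\mu$ on a compact set $K\subset\R^p$, and maximum likelihood estimation takes the form
\begin{equation}\label{opt}
\min_{\mu\geq0}\ D(y,A\mu),\qquad (A\mu)_i=\int_K a_i\dd\mu .
\end{equation}
The detector functions $a_i\geq0$ describe the device, and the divergence $D$ describes the noise.

Solutions computed from noisy data tend to be spiky. For pixelised images and the Kullback--Leibler divergence, Byrne~\cite{Byrne} showed under a rank condition that at most $m-1$ pixels are non-zero when the data cannot be fitted exactly. Mair, Rao and Anderson~\cite{Mair} posed the Poisson problem over measures. Pouchol and Verdier explained the spikes in that setting, first for the Kullback--Leibler divergence~\cite{MLEM} and then for general divergences~\cite{PV}. We adopt their terminology.

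\begin{definition}
A measure is \emph{singular} if the singular part of its Lebesgue decomposition is not zero. It is \emph{completely singular} if, in addition, it equals that part.
\end{definition}

The main theorem of~\cite{PV} has two hypotheses, which say roughly that
\begin{itemize}
\item[(C)] $K$ splits into cells on which the detector functions are analytic and locally linearly independent,
\item[(H)] the divergence is infinitely steep where a positive measurement is predicted to be zero.
\end{itemize}
It reads as follows; the complete statement is Theorem~\ref{main}.

\begin{theorem}[Pouchol--Verdier]\label{informal}
Under \eqref{C} and \eqref{H}, if $A\mu=y$ has no solution $\mu\geq0$, then every optimiser of~\eqref{opt} is singular.
\end{theorem}

The proof in~\cite{PV}, the only one we know of, starts by constructing a Lagrange multiplier. It pairs $\mathcal C(K)$ with the space of measures in its weak-$\ast$ topology, applies the Fenchel--Rockafellar theorem, uses the description from~\cite{MLEM} of the normal cone to the nonnegative measures, and splits the subdifferential of $D$ into components. This produces a non-trivial combination of the $a_i$ vanishing on the support of the optimiser. For the Kullback--Leibler divergence the multiplier is simply a gradient~\cite[\S3.1]{MLEM}, but the divergences in Theorem~\ref{informal} need not be differentiable.

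The purpose of this note is to show that such a combination can be written down directly. Let $f$ be what is left of $a_i$ after subtracting its orthogonal projection in $L^2(\mu)$ onto the span of the other detector functions. With $e_i$ the $i$th basis vector of $\R^m$,
\begin{equation}\label{key}
A\big((1+tf)\mu\big)=A\mu+t\,\|f\|_{L^2(\mu)}^2\,e_i .
\end{equation}
Unless $f$ vanishes on the support of $\mu$, we can thus move the $i$th measurement towards $y_i$ while keeping all the others fixed. This replaces the whole construction of the multiplier. We use no duality or separation theorem, even in finite dimension, and no topology on measures. Convexity enters only for functions of one real variable.

Reweighting a measure by a bounded function is a classical device in moment problems. Douglas~\cite{Douglas} used reweightings which preserve all the moments to characterise extremal measures. The link between analyticity, linear independence on sets of positive measure and the freedom to perturb moments appears in the work of Borwein and Lewis~\cite{BL} on pseudo-Haar functions. From~\cite{PV} we keep the cell-by-cell use of analytic zero sets, and the idea that \eqref{H} forbids a misfitted measurement to be zero. Our contribution is to reach both steps without a multiplier.

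\subsection*{Outline of the paper}
Section~\ref{sec2} fixes the notation and the assumptions. Section~\ref{sec3} contains the proof. In Section~\ref{sec4} we observe that the same proof works under a weaker form of~\eqref{C}, suited to compactly supported detector functions. The appendix recalls why the zero set of an analytic function is negligible.

\section{Inverse Problem Setup}\label{sec2}

\subsection{Measures and operator}
Let $K=\overline\Omega$, where $\Omega\subset\R^p$ is a non-empty bounded connected Lipschitz open set, and let $\MM_+$ be the set of finite nonnegative Borel measures on $K$. We call a set \emph{null} if its Lebesgue measure is zero. The boundary of a Lipschitz open set is null, being locally a graph.

The detector functions $a_1,\dots,a_m$ are continuous and nonnegative on $K$, and none is identically zero. They define $A$ as in~\eqref{opt}. We write $\supp(a_i)$ for the closure of $\{a_i>0\}$, and $\supp(\mu)$ for the set of points all of whose neighbourhoods have positive $\mu$-measure. The data $y\in\R_+^m$ is fixed.

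\subsection{Divergences}
Let $d\colon\R_+\times\R_+\to[0,+\infty]$ have the following two properties.
\begin{description}
\item[Separation] $d(u,v)=0$ if and only if $u=v$.
\item[Convexity] each function $d(u,\cdot)$ is convex.
\end{description}
We set
\[
\psi_i:=d(y_i,\cdot),\qquad D(y,w):=\sum_{i=1}^m\psi_i(w_i),\qquad \ell(\mu):=D(y,A\mu),
\]
and call a measure \emph{optimal} if it minimises $\ell$ over $\MM_+$. As in~\cite{PV}, we assume throughout that
\begin{equation}\label{finite}
D(y,\cdot)\text{ is finite and continuous at }A\mu_0\text{ for some }\mu_0\in\MM_+ .
\end{equation}
In particular, $\ell$ is finite at every optimal measure. The steepness hypothesis is
\begin{equation}\label{H}\tag{H}
\text{for every }u>0,\text{ the function }d(u,\cdot)\text{ has no subgradient at }0 .
\end{equation}
In other words, if $u>0$ and $d(u,0)$ is finite, the slopes $(d(u,v)-d(u,0))/v$ are not bounded below over $v>0$. These slopes are nondecreasing in $v$ by convexity, so they tend to $-\infty$ as $v\to0$.

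The remaining standing assumptions of~\cite{PV} are that $\sum_i a_i>0$ on $K$ and that $d(u,\cdot)$ is lower semicontinuous and coercive. They guarantee that optimal measures exist, and the proof below does not need them.

\section{Optimisation problem}\label{sec3}

\subsection{An optimality condition}
At an optimiser, a detector whose measurement is misfitted is a linear combination of the other detectors on the support.

\begin{proposition}\label{residual}
Let $\mu$ be optimal, and let $i$ be such that $(A\mu)_i\neq y_i$. Then some combination $f=\sum_{j=1}^m c_ja_j$ with $c_i=1$ vanishes on $\supp(\mu)$.
\end{proposition}

\begin{proof}
Put $w:=A\mu$. Subtract from $a_i$ a combination of the $a_j$, $j\neq i$, representing its orthogonal projection onto their span in $L^2(\mu)$. The result is a continuous function $f=\sum_jc_ja_j$ with $c_i=1$, and
\[
\int_K fa_j\dd\mu=0\quad(j\neq i),\qquad\text{hence}\qquad\int_K fa_i\dd\mu=\int_K f^2\dd\mu=:s .
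\]
As $f$ is bounded, $(1+tf)\mu$ belongs to $\MM_+$ for small $|t|$. Its image under $A$ is $w+tse_i$, which is~\eqref{key}.

Suppose that $s>0$, and take $t=\theta(y_i-w_i)/s$ with $\theta\in(0,1)$ small. Only the $i$th term of $\ell$ changes. Since $\psi_i(y_i)=0<\psi_i(w_i)<+\infty$, its new value is
\[
\psi_i\big((1-\theta)w_i+\theta y_i\big)\leq(1-\theta)\psi_i(w_i)<\psi_i(w_i),
\]
against optimality. So $s=0$, and by continuity $f=0$ on $\supp(\mu)$.
\end{proof}

\subsection{Singularity theorems}
The globally analytic case, also due to~\cite{PV}, is now immediate. It does not require~\eqref{H}, and it is not used for the main theorem.

\begin{corollary}
Let the $a_i$ be linearly independent on $K$ and analytic on $\Omega$. If $y\notin A(\MM_+)$, every non-zero optimal measure is completely singular.
\end{corollary}

\begin{proof}
Some measurement is misfitted. The function $f$ of Proposition~\ref{residual} is not identically zero on $K$, hence not on $\Omega$. Its zero set contains the support of the measure, and is null by Lemma~\ref{zeros} and because $\partial\Omega$ is null.
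\end{proof}

For the piecewise analytic case, let
\[
J_i:=\{j:\ \supp(a_j)\cap\supp(a_i)\neq\emptyset\},
\]
so that $i\in J_i$. The hypothesis of~\cite{PV} on the detectors is that
\begin{equation}\label{C}\tag{C}
K=\overline\Omega_1\cup\dots\cup\overline\Omega_r
\end{equation}
for disjoint connected Lipschitz open sets $\Omega_k$, the \emph{cells}, such that
\begin{itemize}
\item every $a_i$ is analytic on every cell,
\item for every $i$, the functions $a_j$, $j\in J_i$, are linearly independent on each cell that meets $\supp(a_i)$.
\end{itemize}

\begin{theorem}[{\cite[\S3.3]{PV}}]\label{main}
Assume \eqref{C} and \eqref{H}, and let $\mu$ be optimal. For every $i$ such that $(A\mu)_i\neq y_i$, the restriction of $\mu$ to $\supp(a_i)$ is non-zero and has null support, so it is completely singular. In particular, if $y\notin A(\MM_+)$, every optimal measure is singular.
\end{theorem}

\begin{proof}
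Fix such an $i$, and put $w:=A\mu$ and $S:=\supp(a_i)$.

\emph{The set $S\cap\supp(\mu)$ is null.} On $S$, the function $f$ of Proposition~\ref{residual} equals $g:=\sum_{j\in J_i}c_ja_j$, so $g$ vanishes on $S\cap\supp(\mu)$. On each cell that meets $S$, the function $g$ is analytic, and it is not identically zero because $c_i=1$. Its zeros in that cell form a null set by Lemma~\ref{zeros}. The points of $S$ lying in no cell belong to the cell boundaries, which are null as well.

\emph{The mass $\mu(S)$ is positive.} Otherwise $w_i=0<y_i$, and $\psi_i(0)\leq\ell(\mu)$ is finite. Choose $x$ with $a_i(x)>0$, and let $\nu:=\mu_0+\varepsilon\delta_x$ and $v:=A\nu$. For small $\varepsilon>0$ we have $v_i>0$ and, by~\eqref{finite}, $\ell(\nu)<+\infty$. Replace $\mu$ by $(1-t)\mu+t\nu$, where $0<t<1$. Each term $j\neq i$ of the loss increases by at most $t\psi_j(v_j)$, as $\psi_j$ is convex and nonnegative. Therefore
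\[
0\leq\frac{\ell\big((1-t)\mu+t\nu\big)-\ell(\mu)}{t}\leq\frac{\psi_i(tv_i)-\psi_i(0)}{t}+\ell(\nu).
\]
By~\eqref{H} the right-hand side tends to $-\infty$ as $t\to0$, which is absurd.

Thus $\mu$ gives positive mass to the closed null set $S\cap\supp(\mu)$, which carries its restriction to $S$. If $y\notin A(\MM_+)$, at least one index $i$ is misfitted, and the last assertion follows.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{residual} compares $\mu$ only with measures close to it in total variation norm, and it uses convexity only to see that $w_i$ is not a local minimiser of $\psi_i$. Moreover, the positivity of $\mu(S)$ is automatic when $\psi_i(0)=+\infty$. Consider for instance the Itakura--Saito divergence
\[
d(u,v)=\frac uv-\ln\frac uv-1,\qquad d(u,0)=+\infty\qquad(u,v>0).
\]
It is not convex in $v$, but $\partial_vd=(v-u)/v^2$ vanishes only at $v=u$. Under~\eqref{C} and with all $y_i>0$, the conclusion of Theorem~\ref{main} therefore holds for every local minimiser of finite loss.
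\end{remark}

\begin{remark}
The multiplier of~\cite{PV} gives a combination of the $a_j$ which is also nonnegative on $K$. Our residual $f$ need not be. The sign matters for the numerical certificates of~\cite{PV}, but, as is pointed out there, it plays no part in the singularity theorem.
\end{remark}

\section{Detector Functions with small supports}\label{sec4}

Given cells on which the detector functions are analytic, let $I_k$ be the set of indices $j$ such that $a_j$ is not identically zero on $\Omega_k$. The examples in~\cite[\S4]{PV} are checked by considering these active functions only. This amounts to replacing the last item of~\eqref{C} by
\begin{equation}\label{Cw}\tag{C$'$}
\text{for every $k$, the functions $a_j$, $j\in I_k$, are linearly independent on }\Omega_k .
\end{equation}
This is a weaker requirement. Indeed, by analyticity each active function has all of $\Omega_k$ in its support, so $I_k\subset J_i$ for $i\in I_k$. The difference matters when two supports overlap only in part: some $a_j$ with $j\in J_i$ then vanishes on a cell where $a_i$ is active, which \eqref{Cw} permits and \eqref{C}, read literally, does not. Our proof covers both readings.

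\begin{corollary}
Theorem~\ref{main} remains true when the last item of~\eqref{C} is replaced by~\eqref{Cw}.
\end{corollary}

\begin{proof}
If the open set $\Omega_k$ meets $\supp(a_i)$, then $i\in I_k$. On that cell $f=\sum_{j\in I_k}c_ja_j$, which is analytic and not identically zero since $c_i=1$. The proof of Theorem~\ref{main} thus applies with $f$ in place of $g$.
\end{proof}

\appendix
\section{Zeros of analytic functions}

The following classical fact is also used in~\cite{PV}. For completeness we include the argument given by Mityagin~\cite{Mityagin}.

\begin{lemma}\label{zeros}
If $g$ is real analytic and not identically zero on a connected open subset of $\R^p$, its zero set is null.
\end{lemma}

\begin{proof}
By the identity theorem, at each zero $x$ of $g$ some partial derivative of $g$ is non-zero. Taking one of least order shows that $x$ belongs to
\[
\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\neq0\}
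\]
for some multi-index $\alpha$. By the implicit function theorem, each of these countably many sets is a smooth hypersurface, and hence is null.
\end{proof}

\end{document}
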